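# Learning to Coordinate Against a Hidden Opponent: The Optimal Regret Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents with a common payoff can learn to coordinate in polynomial time without seeing each other's actions. We show that this fails when they face an opponent whose actions are also hidden, and we determine the best possible rate. The agents randomize independently and observe only the state, their own actions and the common payoff. The opponent observes all past actions. For a fixed team and state space, the minimax regret relative to the team's security value, under a known span bound, is $T^{(\kappa+1)/(\kappa+2)}$ up to logarithmic factors. Here $\kappa$ is the fractional vertex cover number of the graph of interacting agents, which is assumed to have an edge, and an agent with $k$ actions has weight $k-1$. The exponent does not depend on the number of states. Letting the agents observe each other can at most halve $\kappa$ in this formula, and exponentially many steps remain necessary. Letting them observe the opponent gives $\sqrt T$ regret with a polynomial coefficient. Our bounds count steps of play, not computation.

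## 1. Introduction

The components of a distributed system often share a goal that some outside party wants to frustrate. They must then coordinate with each other while remaining unpredictable to their opponent. If they share no secret, they have to randomize independently, and the most they can guarantee is the *team-maxmin* value of von Stengel and Koller (1997). We ask how long it takes to obtain this value in an unknown stochastic game under *imperfect monitoring*, where each agent sees the state and the payoff but nobody else's action.

Each half of this problem has an efficient solution. Brafman and Tennenholtz (2003) showed that a team without an opponent can reach a near-optimal value in polynomial time. All agents run the deterministic algorithm R-MAX (Brafman & Tennenholtz, 2002) and therefore always agree on what to do. The authors point out that R-MAX also handles zero-sum games, and that their construction breaks down if mixed policies are needed. In the other direction, a single agent can learn to secure its value against a hidden opponent. Tian, Wang, Yu and Sra (2021) obtained regret $\tilde O(T^{2/3})$ in episodic games, and Liu, Luo, Ratliff and Zhang (2026) improved this to $\tilde O(\sqrt T)$.

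Related work leaves the combined problem open in three ways. (1) Known polynomial algorithms for adversarial team games reach *some* Nash equilibrium, and they prescribe the opponent's behavior (Kalogiannis, Yan & Panageas, 2024). (2) The team-maxmin value is NP-hard to approximate (Borgs et al., 2010), but this says nothing about the amount of experience needed. (3) Statistical impossibility results use hidden states (Liu, Szepesvári & Jin, 2022), or compare with the best joint action in hindsight (Bubeck, Li, Peres & Sellke, 2020).

In this paper we determine the optimal regret exponent for every team and every pattern of interaction among its members. Let agent $i$ have $k_i$ actions, and join two agents by an edge if their actions interact. Let $\kappa$ be the minimum of $\sum_i(k_i-1)c_i$ over nonnegative weights with $c_i+c_j\ge1$ on every edge. Fix the team and the state space, and assume that a span bound is known and that the opponent sees past actions. We show that, if there is an edge, $\tilde\Theta(\epsilon^{-\kappa-2})$ steps are necessary and sufficient to come within $\epsilon$ of the value. For two interacting agents with $k$ actions each, this is $\tilde\Theta(\epsilon^{-k-1})$.

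The number $\kappa$ arises as follows. If each agent $i$ knows its optimal mixed action to within $\epsilon^{c_i}$, every interaction term is $O(\epsilon)$, and independent learners can finish the job. Finding such a neighborhood blindly takes about $\epsilon^{-\kappa}$ trials. The lower bound says that blind search cannot be improved. Until the team is close to the optimum, the opponent can make the payoffs look to every agent like fair coin flips. A hypercontractive inequality shows that the correlation this creates between the agents is of no use to them.

Section 2 gives the definitions. Section 3 presents the algorithms, and Section 4 proves the lower bounds. Section 5 discusses consequences and limitations. The Appendix analyzes the bandit algorithm that each agent runs.

## 2. Background

We first define the games and then the standard by which learning is judged.

### 2.1 Game Definitions

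A team consists of agents $1,\dots,n$. Agent $i$ has actions $A_i=\{1,\dots,k_i\}$, where $k_i\ge2$. We write $d_i=k_i-1$, $k=\max_ik_i$ and $D=\sum_id_i$. A *profile* $x=(x_1,\dots,x_n)$ lists one mixed action for each agent. A function of the joint action is extended to profiles by taking its expectation under independent choices.

**Definition 1** *A team stochastic game consists of:*

- **States and actions:** *a finite set $S$ of states, the sets $A_i$, and a finite set $B$ of actions for the opponent.*
- **Payoffs and transitions:** *for each state $s$, joint action $a$ and $b\in B$, a distribution over the common payoff $r\in[0,1]$ and the next state. We write $R(s,a,b)$ for the mean payoff and $P(s'\mid s,a,b)$ for the transition probability.*

A *repeated game* has one state. All players move simultaneously. Unless we say otherwise, an agent observes only the states, its own actions and the payoffs. Its *policy* maps these observations to a mixed action, and different agents use independent coins. By Kuhn's theorem, this includes algorithms with private random memory. The opponent may know the game and the policies, and it observes all past states, actions and payoffs.

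Let $G$ be a graph on the agents, with edge set $E$. A game *conforms to* $G$ if nonadjacent agents do not interact. That is, for nonadjacent $i\neq j$, when all other arguments are fixed, $R$ and $P$ are each a function of $a_i$ plus a function of $a_j$. Every game conforms to the complete graph.

**Definition 2** *The cover number of the team is*

$$\kappa=\min\Big\{\sum_id_ic_i:\ c_i\ge0,\ \ c_i+c_j\ge1\text{ for all }ij\in E\Big\}.$$

The minimum is attained with all $c_i\in\{0,\frac12,1\}$ (Nemhauser & Trotter, 1974), and we fix such a solution. It follows that for the complete graph,

$$\kappa=\min\{D/2,\ D-\max_id_i\}.$$

By linear programming duality, there are edge weights $\omega_{ij}\ge0$ with

$$\sum_{ij\in E}\omega_{ij}=\kappa,\qquad \omega_i:=\sum_{j:\,ij\in E}\omega_{ij}\le d_i.\tag{1}$$

### 2.2 Assumptions, Values and Regret

For $h\in\mathbb R^S$, define

$$(\mathcal Th)(s)=\max_x\min_b\Big[R(s,x,b)+\sum_{s'}P(s'\mid s,x,b)h(s')\Big],$$

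where $x$ ranges over profiles. This operator is monotone and commutes with adding constants. By backward induction, $(\mathcal T^T0)(s)$ is the largest expected $T$-step payoff that a team knowing the game can guarantee from $s$.

Let $v^{(T)}=\frac1T\min_s(\mathcal T^T0)(s)$. The sequence $Tv^{(T)}$ is superadditive, so $v^{(T)}$ has a limit $v$, the *security value*. In a repeated game, $v=\max_x\min_bR(x,b)$.

Even a team that knows the game may need time to approach $v$. We account for this with a span bound $H\ge0$, and set

$$v_H=\max\{g:\ \mathcal Th\ge h+g\text{ for some }h\in[0,H]^S\}.$$

The *regret* after $T$ steps is $Tv_H-\sum_{t\le T}r_t$. In a repeated game, $v_H=v$ for every $H$. The next lemma relates $H$ to the usual mixing and ergodicity assumptions.

**Lemma 1** *We have $0\le v_H\le v$, and $v_H\ge v^{(H)}$ when $H$ is a positive integer. If, under all stationary policies of the players, every state is reached from every other in expected time at most $H$, then $v_H=v$.*

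**Proof:** Taking $h=0$ gives $v_H\ge0$. If $\mathcal Th\ge h+g$ with $h\in[0,H]^S$, then $\mathcal T^T0\ge Tg-H$. Hence $v_H\le v$.

For the second claim, let $g=v^{(H)}$ and $h=\max_{0\le t<H}(\mathcal T^t0-tg)$, so that $h\in[0,H]^S$. Since $\mathcal T^H0-Hg\ge0$,

$$\mathcal Th\ge g+\max_{1\le t\le H}(\mathcal T^t0-tg)\ge g+h.$$

For the last claim, let $u_\gamma$ be the fixed point of $u\mapsto\mathcal T(\gamma u)$, where $0<\gamma<1$. It is the discounted payoff of the stationary choices that attain the maxima and minima. If $\tau$ is the hitting time of $s'$ from $s$ under these choices, then $u_\gamma(s)\ge\mathbb E[\gamma^\tau]u_\gamma(s')\ge u_\gamma(s')-H$. Thus $h_\gamma=u_\gamma-\min u_\gamma$ lies in $[0,H]^S$, and $\mathcal T(\gamma h_\gamma)=h_\gamma+(1-\gamma)\min u_\gamma$. A subsequential limit as $\gamma\to1$ satisfies $\mathcal Th=h+g$. Then $\mathcal T^T0\le h+Tg$, so $v\le g\le v_H$. □

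For our main algorithm, the agents know $S,H,n,k,\kappa$ and a confidence parameter $\delta\in(0,1)$, and agent $i$ knows its weight $c_i$. They need no common ordering and no information about $B$. The lower bounds hold for all policies, however much they are tailored to the team and to $G$.

## 3. The Algorithms

Our main upper bound is the following.

**Theorem 1** *There are policies such that, in every team stochastic game conforming to $G$ and against every opponent, with probability at least $1-\delta$, for all $T$,*

$$Tv_H-\sum_{t\le T}r_t\le2000\,n^2k\,(H+1)\,(|S|\,\iota)^{3/(\kappa+2)}\;T^{(\kappa+1)/(\kappa+2)},$$

*where $\iota=\ln(6nkT^2/\delta)$.*

Dividing by $T$ gives the learning time.

**Corollary 1** *On the event of Theorem 1, the average payoff is at least $v_H-\epsilon$ whenever $T\ge(|S|\iota)^3\,\big(2000\,n^2k(H+1)/\epsilon\big)^{\kappa+2}$.*

We prove the theorem in three stages, giving the agents less help at each stage. The first two use an accuracy $\eta\in(0,1]$ and a number $\Lambda\ge\max\{1,\ln k,\ln(2/\eta)\}$. Put

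$$F=H+1,\qquad J=4n^2k,\qquad \Delta=JF\eta,\qquad N=(30/\eta)^\kappa.$$

**Case 1: Each agent knows roughly what to play.** Let $m_i=d_i\lceil\eta^{-c_i}\rceil$ and $w_i=d_i/m_i$. Then $w_iw_j\le\eta$ on every edge. For a vector $g$ of $k_i$ nonnegative integers with sum $m_i-d_i$, the corresponding *cell* of agent $i$ is

$$\{g/m_i+w_ip:\ p\text{ a mixed action of agent }i\}.$$

Every mixed action $z_i$ lies in a cell, because the entries of $\lfloor m_iz_i\rfloor$ sum to at least $m_i-d_i$. Agent $i$ has $\binom{m_i}{d_i}$ cells. This number is 1 if $c_i=0$, and otherwise it is at most $(2e\eta^{-c_i})^{d_i}\le(30/\eta)^{c_id_i}$. So there are at most $N$ ways to choose one cell for each agent.

Fix a state $s$, a vector $V\in[0,H]^S$, and a cell for each agent. An *attempt* runs over successive visits to $s$. A visit with payoff $r$ and next state $s'$ is assigned the loss

$$\ell=1-(r+V(s'))/F\in[0,1].$$

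Agent $i$ keeps a distribution $p_i$, initially uniform. At each visit it is *active* with probability $w_i$, in which case it draws its action from $p_i$. Otherwise it draws its action in proportion to $g$. It then applies the Exp3-IX update (Neu, 2015):

$$\hat\ell_i(\alpha)=\frac{\ell\cdot\mathbf 1[i\text{ is active and plays }\alpha]}{p_i(\alpha)+\eta},\qquad p_i^{\rm new}(\alpha)\propto p_i(\alpha)e^{-\eta\hat\ell_i(\alpha)}.$$

Number the visits of the attempt by $\tau$. Let $L_\tau(a)$ be the mean loss of the joint action $a$ against the opponent's action at visit $\tau$.

**Lemma 2** *Suppose that each agent's cell contains $z_i$. Conditionally on the cells and on everything before the attempt, with probability at least $1-2nke^{-\Lambda}$, every initial segment of the attempt satisfies*

$$\sum_{\tau\le t}\big(\ell_\tau-L_\tau(z)\big)\le J(\eta t+\Lambda/\eta).\tag{2}$$

**Proof:** Let $x_\tau$ be the profile played at visit $\tau$, given all earlier coins. Expand the multilinear function $L_\tau$ along the segment from $x_\tau$ to $z$. The second derivative is a sum over pairs of distinct agents, and nonadjacent pairs contribute zero. Since $\|z_i-x_{i,\tau}\|_1\le2w_i$, Taylor's theorem gives

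$$L_\tau(x_\tau)-L_\tau(z)\le\sum_i\big[L_\tau(x_\tau)-L_\tau(z_i,x_{-i,\tau})\big]+4|E|\eta.$$

The Appendix shows that for each $i$, except with probability $(k+1)e^{-\Lambda}$, for all $t$,

$$\sum_{\tau\le t}\big[L_\tau(x_\tau)-L_\tau(z_i,x_{-i,\tau})\big]\le2k\eta t+3k\Lambda/\eta.\tag{3}$$

By Hoeffding's lemma and Ville's inequality, except with probability $e^{-\Lambda}$, for all $t$,

$$\sum_{\tau\le t}\big(\ell_\tau-L_\tau(x_\tau)\big)\le\eta t/8+\Lambda/\eta.\tag{4}$$

Add these bounds, and note that $\frac18+2nk+4|E|\le J$ and $1+3nk\le J$. □

**Case 2: A target value is given.** Suppose the agents are told to aim for a value $\theta\le1$. They can search for good cells at random, but they must also find a suitable $V$. Lowering its entries in small steps would cost an extra factor of $1/\eta$. We instead keep a finite set of candidate vectors, as Liu et al. (2026) do, and delete a fixed fraction of them after each failure. The following is a one-sided version of the balanced-point theorem of Chen, Li and Yannakakis (2024).

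**Lemma 3** *For every finite nonempty $\mathcal C\subset[0,H]^S$ there is a $V\in[0,H]^S$ such that each state maximizes $W-V$ for at least $|\mathcal C|/|S|$ of the vectors $W\in\mathcal C$.*

**Proof:** The function

$$f(V)=\frac1{|\mathcal C|}\sum_{W\in\mathcal C}\max_s\big(W(s)-V(s)\big)+\frac1{|S|}\sum_sV(s)$$

is convex, piecewise linear and nonnegative on $\mathbb R^S$. It therefore has a minimizer $V$. Let $\pi_s$ be the fraction of $W$ for which $s$ maximizes $W-V$. Lowering $V(s)$ by a sufficiently small $t>0$ changes $f$ by $t(\pi_s-1/|S|)$, so $\pi_s\ge1/|S|$.

In particular, every $s$ maximizes some $W-V$. Hence $V(s)-V(s')\le W(s)-W(s')\le H$ for all $s'$. Adding a constant puts $V$ in $[0,H]^S$. □

The procedure TEST($\theta$) is as follows, with $M=\lceil N\Lambda\rceil$.

**Initialize:** Let $\mathcal C$ contain all vectors in $[0,H]^S$ whose entries are multiples of $F\eta$.

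**Repeat** the following *round* while $\mathcal C$ is nonempty:

- Choose $V$ as in Lemma 3, by a fixed rule.
- At each state separately, run attempts one after another. At the first visit of an attempt, each agent privately draws a uniformly random cell.
- The *deficit* of an attempt at $s$ is the sum, over its visits, of $\theta-2\Delta-r-V(s')+V(s)$. Abandon the attempt when its deficit exceeds $JF\Lambda/\eta$.
- When $M$ attempts at one state $s$ have been abandoned in this round, delete every $W\in\mathcal C$ for which $s$ maximizes $W-V$. Drop all running attempts and end the round.

The test *fails* if $\mathcal C$ becomes empty. All decisions to stop or restart depend only on states and payoffs, so the agents make them together.

**Lemma 4** *On every sample path, the first $m$ steps of a test earn at least*

$$m(\theta-2\Delta)-8JF|S|^3\Lambda^3N/\eta.$$

**Proof:** One visit adds at most $F$ to a deficit, so no deficit exceeds $JF\Lambda/\eta+F$. A round has at most $|S|M\le2|S|N\Lambda$ attempts. Over the steps of a round, the terms $V(s')-V(s)$ telescope to at most $H$. Hence a complete or partial round falls short of $\theta-2\Delta$ per step by a total of at most $4JF|S|\Lambda^2N/\eta$.

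Initially $|\mathcal C|\le(2/\eta)^{|S|}\le e^{|S|\Lambda}$, and each completed round deletes at least a $1/|S|$ fraction. So there are at most $|S|^2\Lambda+1\le2|S|^2\Lambda$ rounds. □

Next we show that an attainable target is not rejected. Fix $h\in[0,H]^S$ with $\mathcal Th\ge h+v_H$, and let $z(s)$ attain the maximum in $(\mathcal Th)(s)$. An attempt at $s$ is *lucky* if each agent's cell contains $z_i(s)$. Each attempt is lucky with conditional probability at least $1/N$. Call a run *regular* if every lucky attempt satisfies (2) with $z=z(s)$, and no round has $M$ unlucky attempts at one state.

**Lemma 5** *In a regular run, a test with $\theta\le v_H$ does not fail.*

**Proof:** Round the entries of $h$ down to obtain $W^*\in\mathcal C$. We show that $W^*$ is never deleted. Suppose that $s$ maximizes $W^*-V$ in some round. Then for all $s'$,

$$V(s')-V(s)\ge W^*(s')-W^*(s)\ge h(s')-h(s)-F\eta.$$

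Therefore, whatever the opponent plays at $s$,

$$F\big(1-L_\tau(z(s))\big)\ge v_H+V(s)-F\eta.\tag{5}$$

Each visit thus adds at most $F(\ell_\tau-L_\tau(z(s)))+F\eta-2\Delta$ to the deficit. By (2), the deficit of a lucky attempt at $s$ never exceeds $JF\Lambda/\eta$. So $M$ attempts at $s$ cannot all be abandoned in this round. □

**Case 3: No target is given.** Epoch $j\ge0$ consists of the steps $2^j\le t<2^{j+1}$. It uses

$$\Lambda_j=\ln(6nk4^j/\delta),\qquad \eta_j=30\big(|S|^3\Lambda_j^3/2^j\big)^{1/(\kappa+2)},\qquad \Delta_j=JF\eta_j.$$

If $\eta_j>1$, the agents play arbitrarily throughout the epoch. Otherwise the parameters meet our requirements, and the term subtracted in Lemma 4 equals $\frac8{900}\Delta_j2^j$.

The agents keep an estimate $\bar v$, which starts at 1 and is carried from epoch to epoch. They run TEST($\bar v-\Delta_j$). Whenever a test fails, they lower $\bar v$ by $\Delta_j$ and start a new test. The current test is interrupted at the end of the epoch.

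At most $2^j$ attempts begin in epoch $j$, and they belong to at most $2^j$ pairs of a round and a state. By Lemma 2 and the bound $(1-1/N)^M\le e^{-\Lambda_j}$, regularity is violated in epoch $j$ with probability at most $3nk2^je^{-\Lambda_j}=\delta2^{-j-1}$. So the whole run is regular with probability at least $1-\delta$. In that case $\bar v\ge v_H$ at all times, by Lemma 5.

It remains to bound $\Phi_t=t\bar v-\sum_{u\le t}r_u$, where $\bar v$ is the estimate after step $t$. By Lemma 4, $m$ steps of a test in epoch $j$ increase $\Phi$ by at most

$$3\Delta_jm+\tfrac8{900}\Delta_j2^j.$$

If the test fails at time $t$, lowering $\bar v$ reduces $\Phi$ by $t\Delta_j\ge\Delta_j2^j$, which pays for the second term. At most one test in each epoch ends without failing. Hence any initial segment of epoch $j$ increases $\Phi$ by at most $4\Delta_j2^j$. This is also true when $\eta_j>1$. Summing over the epochs with $2^j\le T$ gives

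$$\Phi_T\le\frac{120\,JF}{1-2^{-1/2}}\,(|S|\iota)^{3/(\kappa+2)}\,T^{(\kappa+1)/(\kappa+2)}.\tag{6}$$

In a regular run the regret is at most $\Phi_T$, and Theorem 1 follows. □

**An observed opponent.** If the opponent's actions are visible, the agents can agree on a *profile* at each step, much as the agents of Brafman and Tennenholtz agree on a joint action. No search over cells is needed. The optimistic rule below follows O'Donoghue, Lattimore and Osband (2021).

**Theorem 2** *Suppose that the agents observe the opponent's past actions, though not each other's, and that they know all action sets and share an ordering of the team. Let $K=\prod_ik_i$ and $\iota'=\ln(6|B|T^2/\delta)$. There are policies whose regret, with probability at least $1-\delta$, is for all $T$ at most*

$$4000\,K^2|B|\,(H+1)\,|S|^{3/2}\,\iota'^{\,5/2}\sqrt T.$$

**Proof:** In epoch $j$ take $\Lambda=\ln(6|B|4^j/\delta)$. We replace the attempts of Case 1. At a given state, the mean loss $L(x,b)$ is linear in $\phi(x)=x_1\otimes\dots\otimes x_n$. Here $\|\phi(x)\|_2\le1$, and the coefficient vector has norm at most $\sqrt K$. For each $b$, the agents form the ridge regression estimate $\hat L(x,b)$ from the visits of the current attempt at which $b$ was played. Its design matrix is $\Sigma_b=I+\sum\phi\phi^\top$, and $\ln\det\Sigma_b\le K\Lambda$.

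We use two results of Abbasi-Yadkori, Pál and Szepesvári (2011, Theorem 2 and Lemma 11). First, for each $b$, except with probability $e^{-\Lambda}$, the error in the coefficients always has $\Sigma_b$-norm at most

$$\tfrac12\sqrt{\ln\det\Sigma_b+2\Lambda}+\sqrt K\le\beta:=2\sqrt{K\Lambda}.$$

Second, the sum of $\|\phi(x_\tau)\|^2_{\Sigma_b^{-1}}$ over the visits at which $b$ is played, with $\Sigma_b$ taken before each visit, is at most $2K\Lambda$.

Using a fixed tie-breaking rule, the agents play a profile that minimizes

$$\max_b\big[\hat L(x,b)-\beta\|\phi(x)\|_{\Sigma_b^{-1}}\big].$$

This profile depends only on common observations. When the confidence bounds hold, for every profile $z$,

$$\sum_{\tau\le t}\big[L(x_\tau,b_\tau)-\max_bL(z,b)\big]\le2\beta\sqrt{2K|B|\Lambda t}\le\eta t+8K^2|B|\Lambda^2/\eta.$$

Adding (4), we obtain (2) with $J=9K^2|B|\Lambda$ and with $\max_bL(z,b)$ in place of $L_\tau(z)$. The exceptional probability is at most $2|B|e^{-\Lambda}$. Since (5) holds for every $b$, Cases 2 and 3 apply with $\kappa=0$, $N=1$ and every attempt lucky. The bound follows from (6). □

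## 4. The Lower Bounds

Throughout this section, $G$ has at least one edge. We first show that the exponent in Theorem 1 is optimal, already in repeated games.

**Theorem 3** *Let $0<\epsilon\le e^{-4}$ and $p=\big(30k^2\epsilon\ln^3(1/\epsilon)\big)^\kappa$. Suppose that $p\le1/4$ and $T\le1/(16\epsilon^2p)$. For all policies of the agents, there are a repeated game conforming to $G$, with payoffs in $\{0,1\}$ and $|B|\le4D^2$, and an opponent against which the expected regret after $T$ steps is at least $\epsilon T/4$.*

**Corollary 2** *Fix the team, a graph $G$ with at least one edge, $S$ and $H$. The minimax expected regret over games conforming to $G$ is $\tilde\Theta(T^{(\kappa+1)/(\kappa+2)})$.*

**Proof:** For the upper bound, take $\delta=1/T$ in Theorem 1. For the lower bound, regard a repeated game as a game whose states are identical and never change. Take $\epsilon=T^{-1/(\kappa+2)}/(30k^2\ln^3T)$. For large $T$ we have $p\le T^{-\kappa/(\kappa+2)}$, and the conditions of Theorem 3 hold. □

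Observing teammates helps only to a limited extent.

**Theorem 4** *Suppose that the agents observe each other's past actions, but not the opponent's. Let $\epsilon>0$ and $p=(64D^4\epsilon)^{\kappa/2}$. If $p\le1/4$ and $T\le1/(16\epsilon^2p)$, the conclusion of Theorem 3 holds with $|B|=4D$. In particular, the minimax regret is $\Omega(T^{(\kappa+2)/(\kappa+4)})$.*

In both proofs we describe a payoff $r$ by its *sign* $y=2r-1$. An action of the opponent is then a function that gives the mean sign at each joint action. Both proofs end with the usual change of measure for bandits (Auer, Cesa-Bianchi, Freund & Schapire, 2002), which we state first.

**Lemma 6** *Let $\epsilon\le1/8$. Let $z$ be random, and let $\Gamma_z$ be a repeated game of value at least $(1+\epsilon)/2$. Suppose that at step $t$, when the team plays $x_t$, the opponent's mixed action has mean sign $U_t(a)+e_t$. Here $U_t$ and $e_t$ are determined by $z$ and the past joint actions and signs, and*

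$$|U_t(a)|\le\tfrac12,\qquad U_t(x_t)\le0,\qquad 0\le e_t\le\epsilon.$$

*Let $\mathbb P^0_z$ be the law of the joint actions and signs when the mean sign is $U_t(a)$ instead. Suppose that $\mathbb E_z\mathbb P_z^0(e_t>0)\le p\le1/4$ for all $t\le T$, and that $T\le1/(16\epsilon^2p)$. Then for some $z$ the expected regret is at least $\epsilon T/4$.*

**Proof:** Let $\mathbb P_z$ be the true law, and let $X$ count the steps with $e_t>0$. Between signs of means $u$ and $u+e$, the Kullback–Leibler divergence is at most $e^2/(1-(u+e)^2)$, which here is at most $2e^2$. By the chain rule, $\mathbb E_z\mathrm{KL}(\mathbb P_z^0\|\mathbb P_z)\le2\epsilon^2pT$. By Pinsker's and Jensen's inequalities, the true expectation of $X$, averaged over $z$, is at most

$$pT+T\sqrt{\epsilon^2pT}\le T/2.$$

The expected sum of the signs is at most $\epsilon\,\mathbb EX$. So the average expected regret is at least $\frac12(\epsilon T-\epsilon T/2)$. □

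**The game for Theorem 3.** Draw a profile $z$ as follows. The numbers $z_i(\alpha)$, for $\alpha\le d_i$, are independent and uniform on $[0,1/d_i]$. Each agent's last action receives the remaining probability.

An action of the opponent consists of an edge $ij$, actions $\alpha\le d_i$ and $\beta\le d_j$, and signs $\sigma_1,\sigma_2,\sigma_3\in\{-1,1\}$. Its mean sign is

$$\epsilon+\tfrac14(\sigma_1\varphi\psi+\sigma_2\varphi+\sigma_3\psi),$$

where $\varphi=\mathbf 1[a_i=\alpha]-z_i(\alpha)$ and $\psi=\mathbf 1[a_j=\beta]-z_j(\beta)$. This game conforms to $G$, and the opponent has $8\sum_{ij\in E}d_id_j\le4D^2$ actions. The profile $z$ obtains mean sign $\epsilon$ against each of them, so the value is at least $(1+\epsilon)/2$.

**The opponent.** Put $\rho=1/\ln(1/\epsilon)\le1/4$, $\gamma=1-\rho$ and $\lambda=\epsilon/\rho$. From the policies and the history, the opponent computes the team's current profile $x$ and the distances

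$$\zeta_i=\max_{\alpha\le d_i}|z_i(\alpha)-x_i(\alpha)|.$$

Call the step *close* if $\zeta_i\zeta_j<\lambda$ on every edge. At a close step, the opponent picks any edge and actions and draws the three signs independently and uniformly. This gives $U_t=0$ and $e_t=\epsilon$.

At any other step, it picks an edge $ij$ and actions $\alpha,\beta$ such that $u_i=z_i(\alpha)-x_i(\alpha)$ and $u_j=z_j(\beta)-x_j(\beta)$ satisfy $|u_iu_j|\ge\lambda$. Let $\chi=\epsilon/(u_iu_j)$, so that $|\chi|\le\rho$. The opponent draws the signs with means $4\chi$, $4\chi u_j$ and $4\chi u_i$, all of which lie in $[-1,1]$. The mean sign is then $\chi(\varphi+u_i)(\psi+u_j)$. Thus $e_t=0$ and

$$U_t(a)=\chi\,\big(\mathbf 1[a_i=\alpha]-x_i(\alpha)\big)\big(\mathbf 1[a_j=\beta]-x_j(\beta)\big).\tag{7}$$

Under (7), the sign is a fair coin even given the action of any one agent. So under $\mathbb P_z^0$, no single agent learns anything about $z$.

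This is not yet enough. The *joint* law of the agents' observations depends on $z$, and their guesses might tend to be right at the same time. The next lemma bounds this effect. It is a hypercontractive inequality, and the idea that such inequalities survive adaptive use of non-signaling correlations is due to Beigi and Gohari (2015). We prove the form that we need.

For a sign sequence $y$, let $\mu_i^y$ be the law of agent $i$'s action sequence when its policy is fed the signs $y$. This law does not depend on $z$.

**Lemma 7** *Under $\mathbb P_z^0$ the signs are independent and fair. For every sign sequence $y$ and all positive functions $f_i$, where $f_i$ depends only on agent $i$'s action sequence,*

$$\mathbb E_z^0\Big[\prod_if_i^\gamma\ \Big|\ y\Big]\le\prod_i\big(\mathbb E_{\mu_i^y}f_i\big)^\gamma.$$

**Proof:** Given the past, the pair $(a,y_t)$ has probability $\frac12(1+y_tU_t(a))\prod_lx_l(a_l)$. Since $U_t(x)=0$, summing over $a$ gives $\frac12$. So the signs are independent and fair. Moreover, given the whole sequence $y$ and the earlier actions, the joint action at step $t$ has law

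$$(1+y_tU_t(a))\prod_lx_l(a_l).\tag{8}$$

We claim that if $g_l>0$ is a function of $a_l$ with $\mathbb E_{x_l}g_l=1$ for each $l$, then $\prod_lg_l^\gamma$ has expectation at most 1 under (8). Let $m_l=\mathbb E_{x_l}g_l^\gamma$, and define the distribution $\nu_l=x_lg_l^\gamma/m_l$. By Jensen's inequality,

$$1=m_l^{1/\gamma}\,\mathbb E_{\nu_l}\big[(\nu_l/x_l)^{\rho/\gamma}\big]\ge m_l^{1/\gamma}\exp\big(\tfrac\rho\gamma\mathrm{KL}(\nu_l\|x_l)\big).$$

Hence $m_l\le\exp(-\rho\,\mathrm{KL}(\nu_l\|x_l))\le1$, which proves the claim when $U_t=0$. In case (7), put $t_i=\nu_i(\alpha)-x_i(\alpha)$ and $t_j=\nu_j(\beta)-x_j(\beta)$. By Pinsker's inequality, the expectation is

$$(1+y_t\chi t_it_j)\prod_lm_l\le\exp\big(\rho|t_it_j|-2\rho t_i^2-2\rho t_j^2\big)\le1.$$

Now let $M_{i,t}$ be the $\mu_i^y$-expectation of $f_i$ given agent $i$'s first $t$ actions. Apply the claim with $g_i=M_{i,t}/M_{i,t-1}$. It shows that $\prod_iM_{i,t}^\gamma$ is a supermartingale under $\mathbb P_z^0(\cdot\mid y)$. Comparing its last and first values proves the lemma. □

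**Proof of Theorem 3:** By Lemma 6, it suffices to show that a given step is close with probability at most $p$ under $\mathbb P_z^0$, on average over $z$. There are finitely many histories up to time $T$, so for almost every $z$ all distances $\zeta_i$ are positive.

Take the weights in (1). At a close step,

$$\prod_i\zeta_i^{\omega_i}=\prod_{ij\in E}(\zeta_i\zeta_j)^{\omega_{ij}}\le\lambda^\kappa.$$

So with $f_i=\zeta_i^{-\gamma\omega_i}$, we have

$$\mathbf 1[\text{close}]\le\lambda^{\kappa\gamma^2}\prod_if_i^\gamma.\tag{9}$$

For fixed $z$ and $y$, the function $f_i$ depends only on agent $i$'s actions.

For a fixed mixed action $x_i$, the prior gives $\Pr(\zeta_i\le w)\le(2d_iw)^{d_i}$. Thus $Y=(2d_i\zeta_i)^{d_i}$ stochastically dominates a uniform variable on $[0,1]$, and $\mathbb EY^{-\gamma}\le1/\rho$. Since $\omega_i\le d_i$, Jensen's inequality gives

$$\mathbb E_{z_i}f_i\le(2d_i)^{\gamma\omega_i}\rho^{-\omega_i/d_i}\le(2k/\rho)^{\omega_i}.$$

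Apply Lemma 7 to (9), and average over $z$ and $y$. The law of $y$ does not depend on $z$. The factor $\mathbb E_{\mu_i^y}f_i$ depends on $z$ only through $z_i$, and the $z_i$ are independent. Using Jensen's inequality again and $\sum_i\omega_i=2\kappa$, we get

$$\mathbb E_z\mathbb P_z^0(\text{close})\le\lambda^{\kappa\gamma^2}(2k/\rho)^{2\kappa}.$$

Finally, $\epsilon\le\lambda\le1$ and $\gamma^2\ge1-2\rho$, so $\lambda^{\gamma^2}\le\lambda\epsilon^{-2\rho}=e^2\lambda$. The probability is therefore at most $(4e^2k^2\epsilon/\rho^3)^\kappa\le p$. □

**Proof of Theorem 4:** Agents who see each other could detect the dependence of (7) on $z$. We therefore construct responses $U_t$ that do not depend on $z$ at all. Note that $p\le1/4$ implies $\epsilon\le1/8$.

Represent a profile by its $D$ coordinates $x_i(\alpha)$, $\alpha\le d_i$. Represent a joint action by the corresponding vector $\xi(a)\in\{0,1\}^D$. Join two coordinates if their agents are adjacent in $G$. Spreading each weight $\omega_{ij}$ evenly gives a fractional matching of size $\kappa$ in this graph.

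Every graph has a maximum fractional matching supported on vertex-disjoint edges of weight 1 and odd cycles with edge weights $\frac12$ (Balinski, 1965). Let $Q$ be the $D\times D$ adjacency matrix of such a support, which covers at least $2\kappa$ coordinates. An edge has eigenvalues $\pm1$. A cycle of odd length $l$ has eigenvalues $2\cos(2\pi j/l)$, whose absolute values are at least $2/l$. So $Q$ has rank at least $2\kappa$, and its nonzero eigenvalues have absolute values in $[2/D,2]$.

Replace $Q$ by $-Q$ if necessary, so that the span $Z$ of the eigenvectors with positive eigenvalues has dimension at least $\kappa$. Write $q(w)=w^\top Qw$. Since $Q$ only links different agents, the expectation of $q(\xi(a)-w)$ under a profile $x$ is $q(x-w)$.

Let $z_0$ have all coordinates equal to $1/(2D)$. Draw $z$ uniformly from the ball of radius $1/(2D)$ about $z_0$ in $z_0+Z$. Its coordinates lie in $[0,1/D]$, so it is a profile. An action of the opponent consists of a coordinate $u$, a sign $\sigma$ and a constant $c\in\{\epsilon,1/8\}$. Its mean sign is

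$$\frac{q(\xi(a)-z)+4D\sigma\,(\xi_u(a)-z_u)}{16D}+c,$$

which lies in $[-\frac12,\frac12]$. The game conforms to $G$, and $z$ guarantees mean sign at least $\epsilon$.

When the team plays $x$, let $m$ be the orthogonal projection of $x$ on $z_0+Z$. Then $\|z-m\|_2\le\|z-x\|_2\le\sqrt D$, and

$$q(\xi(a)-m)=q(\xi(a)-z)+\langle2Q(z-m),\ \xi(a)-z\rangle+q(z-m).$$

Here $\|2Q(z-m)\|_1\le4D$ and $0\le q(z-m)\le2D$. By mixing over $(u,\sigma)$ and $c$, the opponent can therefore produce the mean sign $U_t(a)+e_t$, where

$$U_t(a)=\frac{q(\xi(a)-m)}{16D},\qquad e_t=\max\Big\{0,\ \epsilon-\frac{q(z-m)}{16D}\Big\}.$$

We have $|U_t|\le\frac12$ because $\|\xi(a)-m\|_2\le2\sqrt D$. We have $U_t(x)\le0$ because $x-m$ is orthogonal to $Z$.

The law $\mathbb P_z^0$ does not depend on $z$, so under it $m$ is independent of $z$. If $e_t>0$, then $\|z-m\|_2<\sqrt8\,D\sqrt\epsilon$. Comparing volumes of balls gives

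$$\Pr\big(\|z-m\|_2<4D\sqrt\epsilon\big)\le(8D^2\sqrt\epsilon)^{\dim Z}\le p.\tag{10}$$

Lemma 6 now applies. For the last statement of the theorem, take $\epsilon=T^{-2/(\kappa+4)}/(64D^4)$. □

**Corollary 3** *Consider two agents with $k\ge2048$ actions each, who observe each other but not the opponent. For all policies and every $T\le(k/1024)^{(k-1)/2}$, there are a repeated game and an opponent for which the expected $T$-step average payoff is at most $v-k^{-5}/4$. The game has $|B|<8k$, and its mean payoffs are rationals of $O(\log k)$ bits. Hence no algorithm comes within $\epsilon$ of the security value in a number of steps polynomial in $1/\epsilon$ and the size of the game.*

**Proof:** Apply Theorem 4 with $\epsilon=k^{-5}$, $D=2(k-1)$ and $\kappa=k-1$. Then $p\le(1024/k)^{(k-1)/2}$. Let $Q$ match the corresponding coordinates of the two agents, so that $z_0+Z$ consists of the vectors with $z_1=z_2$.

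Build the game after rounding the coordinates of $z$ down to multiples of $\epsilon$. The rounded profile stays in $z_0+Z$ and moves by at most $\sqrt D\epsilon\le D\sqrt\epsilon$. Since $\sqrt8+1<4$, the event $e_t>0$ still implies the event in (10) for the original $z$. □

The lower bounds do not depend on allowing random payoffs. We can use two states, 0 and 1, let the payoff equal the state, and draw the next state as the payoff was drawn above. This game is ergodic, has deterministic payoffs, and satisfies $v_1=v$. The regret changes by at most 1.

## 5. Discussion

For teams that randomize independently against an opponent who sees their past actions, our results are summarized below. The team, the state space and the span bound are fixed, $G$ has an edge, and logarithmic factors are omitted.

| Actions an agent observes | Steps needed for accuracy $\epsilon$ |
|---|---|
| Its own | $\epsilon^{-\kappa-2}$ |
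| Its own and its teammates' | between $\epsilon^{-\kappa/2-2}$ and $\epsilon^{-\kappa-2}$ |
| Its own and the opponent's | at most $\epsilon^{-2}$ |

Whether polynomially many steps suffice is thus decided by monitoring of the opponent. Mixed policies alone are not the obstacle, as Theorem 2 shows. A shared secret also removes the difficulty. Agents with common coins hidden from the opponent, and a common ordering of the joint actions, can act as one agent and use Theorem 1 with $n=1$.

Brafman and Tennenholtz (2003) raised the question of succinctly represented games with many agents. Against a hidden opponent, a short description does not ensure fast learning. Give each of $n$ agents $k$ actions. If they interact along a star, then $\kappa=k-1$, and Corollary 1 is polynomial in $n$ for fixed $k$. If they interact along a cycle, then $\kappa=n(k-1)/2$, the same as for the complete graph. Theorem 3 then requires a number of steps exponential in $n$, even for $k=2$ and a small constant $\epsilon$.

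Several questions remain open. We have not determined the exponent in the second row of the table, or the best dependence on $|S|$ and $H$. Our algorithms store a candidate set that is exponential in $|S|$. Finally, the lower bounds use the opponent's view of past actions. An opponent who sees only payoffs might be unable to stop the agents from building a shared secret, and we do not know the optimal rate in that case.

## Appendix A. The Exp3-IX Algorithm

We prove (3) by following Neu (2015), allowing for the visits at which the agent is inactive. Fix agent $i$ and drop its index. Write $z_i=g/m+wq$, where $q$ is a mixed action, and let $l_\tau(\alpha)=L_\tau(\alpha,x_{-i,\tau})$. The left side of (3) equals $w\sum_\tau\langle p_\tau-q,l_\tau\rangle$.

Let $I_\tau$ indicate that the agent is active. Expectations below are conditional on the whole past, including private coins, and on the opponent's current action. Under this conditioning, the agents' current choices are independent. All sums over $\tau$ run up to $t$.

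Since $\mathbb E[I_\tau\ell_\tau]=w\langle p_\tau,l_\tau\rangle$, Hoeffding's lemma and Ville's inequality show that, except with probability $e^{-\Lambda}$, for all $t$,

$$w\sum_\tau\langle p_\tau,l_\tau\rangle\le\sum_\tau I_\tau\ell_\tau+\eta t/8+\Lambda/\eta.\tag{11}$$

The standard bound for exponential weights with nonnegative losses is

$$\sum_\tau\langle p_\tau-q,\hat\ell_\tau\rangle\le\frac{\ln k}\eta+\frac\eta2\sum_{\tau,\alpha}p_\tau(\alpha)\hat\ell_\tau(\alpha)^2.$$

By the definition of $\hat\ell$, we have $\langle p_\tau,\hat\ell_\tau\rangle=I_\tau\ell_\tau-\eta\sum_\alpha\hat\ell_\tau(\alpha)$ and $p_\tau(\alpha)\hat\ell_\tau(\alpha)\le1$. Hence

$$\sum_\tau I_\tau\ell_\tau\le\sum_\tau\langle q,\hat\ell_\tau\rangle+\frac{\ln k}\eta+\frac{3\eta}2\sum_{\tau,\alpha}\hat\ell_\tau(\alpha).\tag{12}$$

The inequality $u/(1+u)\le\ln(1+u)$, together with $\ell_\tau\le1$, gives

$$e^{\eta\hat\ell_\tau(\alpha)}\le1+\eta\,\ell_\tau I_\tau\mathbf 1[a_{i,\tau}=\alpha]/p_\tau(\alpha).$$

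The right side has expectation $1+\eta wl_\tau(\alpha)\le e^{\eta wl_\tau(\alpha)}$. By Ville's inequality, except with probability $ke^{-\Lambda}$, for all $\alpha$ and $t$,

$$\sum_\tau\hat\ell_\tau(\alpha)\le w\sum_\tau l_\tau(\alpha)+\Lambda/\eta.\tag{13}$$

Combining (11)–(13), and using $\ln k\le\Lambda$, $\eta\le1$ and $k\ge2$, we obtain

$$w\sum_\tau\langle p_\tau-q,l_\tau\rangle\le\frac{\eta t}8+\frac{3\Lambda}\eta+\frac{3\eta k}2\Big(t+\frac\Lambda\eta\Big)\le2k\eta t+\frac{3k\Lambda}\eta.$$

This is (3). □
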